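# AN ELEMENTARY PROOF OF THE NECESSARY CONDITIONS FOR THE BOOTSTRAP OF THE MEAN

Claude

*Autonomous unpublished manuscript*

Giné and Zinn showed that if the bootstrap sums of an i.i.d. sample, randomly centered and divided by constants $a_n\uparrow\infty$, converge in law almost surely to a limit that is nondegenerate with positive probability, then $EX^2<\infty$. We obtain this from a transposition, the Borel–Cantelli lemmas and dominated convergence. Their theorem on convergence in probability is also given a direct proof.

## 1. Introduction.

Consider i.i.d. real random variables $X,X_1,X_2,\dots$, and write $\overline X_n=n^{-1}\sum_{k=1}^nX_k$. Efron's (1979) bootstrap sample $\hat X_{n1},\dots,\hat X_{nn}$ consists of $n$ draws with replacement from $X_1,\dots,X_n$. We use $\hat P$, $\widehat{\operatorname{Var}}$ and $\hat{\mathscr L}$ for probability, variance and law with the data $X_k(\omega)$ held fixed. Given constants $0<a_1\le a_2\le\cdots$ tending to infinity and arbitrary random variables $c_n(\omega)$, put

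$$T_n=\sum_{j=1}^n\hat X_{nj}/a_n-c_n,\qquad \mu_n(\omega)=\hat{\mathscr L}(T_n).$$

The bootstrap central limit theorem holds a.s. when $EX^2<\infty$ [Bickel and Freedman (1981), Singh (1981)], and in probability when $X$ is in the domain of attraction of the normal law [Athreya (1986)]. Giné and Zinn (1989) proved the converses, assuming only that $\mu_n$ has a limit, possibly random, which is nondegenerate with positive probability. Other resample sizes are treated by Arcones and Giné (1989), and data-dependent normings by Csörgő and Mason (1989), Hall (1990) and Mason and Shao (2001). [See Csörgő and Rosalsky (2003) for a survey.]

Giné and Zinn prove their almost sure theorem by first identifying the limit. The converse central limit theorem for triangular arrays and a zero-one law show that its Lévy measure is nonrandom. Convergence of moments and a Poisson computation show that this measure vanishes. A lemma comparing empirical moments and an estimate of truncated variances then exclude $EX^2=\infty$.

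This note shows that the limit need not be identified, so that all of these tools can be dropped. Tightness alone gives $\sup_n|X_n|/a_n<\infty$, as one sees by transposing two observations. Nondegeneracy then gives $a_n^2=O(n)$, by dominated convergence along the indices at which $a_n^2/n$ sets a record. These two bounds imply $EX^2<\infty$. We know of no earlier proof of the theorem along these lines.

Both steps have antecedents. The passage from conditional tightness to a Borel–Cantelli condition is used, with the norming $n^{1/2}$, for empirical processes in Giné and Zinn (1990). Record indices are, as we recall it, the device of Chow and Robbins (1961) for sums with infinite mean. The second step is also related to the final estimate in the proof of Theorem 1 of Giné and Zinn (1989), which involves $\max_{k\le n}a_k^2/k$. No result of these papers is used below.

## 2. Results and proofs.

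The theorems carry the numbers they have in Giné and Zinn (1989).

**THEOREM 1.** *Suppose that $\mu_n(\omega)\to_w\mu(\omega)$ a.s., where the random probability measure $\mu$ is nondegenerate with positive probability. Then $EX^2<\infty$, the ratio $a_n/n^{1/2}$ has a finite positive limit, and*

$$\hat{\mathscr L}\Big(\sum_{j=1}^n(\hat X_{nj}-\overline X_n)/n^{1/2}\Big)\to_w N(0,\operatorname{Var}X)\quad\text{a.s.}\tag{1}$$

**PROOF.** *Step 1: the size of the observations.* Fix $\omega$ for which $\mu_n(\omega)$ converges. By tightness there is $K$ such that $\hat P\{|T_n|>K\}\le1/20$ for all $n$. Let $M_k$ be the number of times the index $k$ is drawn, so that

$$T_n=\sum_{k=1}^nM_kX_k/a_n-c_n.$$

Interchanging $M_1$ and $M_n$ produces a variable $T_n'$ with the same law as $T_n$. The event $\{M_1=0,\ M_n=1\}$ has probability $(1-2/n)^{n-1}\to e^{-2}>1/10$. For large $n$ it therefore contains an outcome with $|T_n|\le K$ and $|T_n'|\le K$. At this outcome

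$$|X_n-X_1|/a_n=|T_n-T_n'|\le2K.$$

Hence $\sup_n|X_n|/a_n<\infty$ a.s., and there is a constant $\lambda>0$ such that $P\{|X_n|\le\lambda a_n\text{ for all }n\}>0$. By the second Borel–Cantelli lemma, $\sum_nP\{|X|>\lambda a_n\}<\infty$. Replacing $a_n$ by $\lambda a_n$ and $c_n$ by $c_n/\lambda$, we may assume $\lambda=1$. Then

$$N:=\min\{k\ge1:|X|\le a_k\}\quad\text{satisfies}\quad EN=1+\sum_{n\ge1}P\{|X|>a_n\}<\infty.\tag{2}$$

Moreover, the first Borel–Cantelli lemma and $a_n\uparrow\infty$ show that, a.s., $\max_{k\le n}|X_k|\le a_n$ for all large $n$. For such $n$,

$$\widehat{\operatorname{Var}}\,T_n\le\sum_{k=1}^nX_k^2/a_n^2=\sum_{k=1}^n\min(X_k^2/a_n^2,1)=:W_n.\tag{3}$$

*Step 2: the size of $a_n$.* Suppose that $a_n^2/n$ is unbounded. Then the set of records

$$J=\{n:\ a_k^2/k\le a_n^2/n\text{ for all }k\le n\}$$

is infinite, and $a_n^2/n\to\infty$ along $J$. For $n\in J$,

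$$n\min(X^2/a_n^2,1)\le N.\tag{4}$$

This is obvious if $N>n$, and if $N\le n$ it holds because $X^2\le a_N^2\le Na_n^2/n$. The left side of (4) tends to $0$ along $J$, and its expectation is $EW_n$. By (2) and dominated convergence, $EW_n\to0$ along $J$, so $W_n\to0$ a.s. along a subsequence. A weak limit of laws whose variances tend to $0$ is a point mass. Thus (3) makes $\mu$ degenerate a.s., contrary to the hypothesis.

Consequently $a_n^2\le Cn$ for some constant $C$ and all $n$, and

$$EX^2\le Ea_N^2\le C\,EN<\infty.$$

*Step 3: the limit.* What remains is the known direct theorem. We include its usual proof, in a form that will serve again.

**LEMMA 2.** *Let $x_{n1},\dots,x_{nn}$ be real numbers with average $\bar x_n$ and with $\max_k|x_{nk}|\to0$. Put $v_n=\sum_k(x_{nk}-\bar x_n)^2$. At each fixed $t$, the characteristic function of the sum of $n$ draws with replacement from the numbers $x_{nk}-\bar x_n$ equals $\exp\{-t^2v_n(1+o(1))/2\}$.*

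**PROOF OF LEMMA 2.** Since $|e^{iu}-1-iu+u^2/2|\le|u|^3/6$, one draw has characteristic function $1-t^2v_n(1+o(1))/(2n)$. As $v_n/n\to0$, we may take logarithms and multiply by $n$. □

Take $x_{nk}=X_k/n^{1/2}$. The strong law gives $v_n\to\operatorname{Var}X$ and $X_n^2/n\to0$ a.s., and the latter implies $\max_k|x_{nk}|\to0$ a.s. So the lemma yields (1). Also $\operatorname{Var}X>0$, for otherwise every $\mu_n$ would be a point mass.

Finally, recall the convergence of types theorem: if $\alpha_n>0$ and both $U_n$ and $\alpha_nU_n+\beta_n$ have nondegenerate limit laws, then $\alpha_n$ has a finite positive limit [Feller (1971), Section VIII.2]. Choose one $\omega$ at which (1) holds and $\mu_n(\omega)$ has a nondegenerate limit. Apply the theorem to the sum in (1) and to $T_n$, with $\alpha_n=n^{1/2}/a_n$. □

We turn to convergence in probability. For random measures this means that every subsequence has a further subsequence which converges weakly a.s. to the stated limit. We shall use the following classical fact about ordinary sums [Feller (1971), Section XVII.5; Ibragimov and Linnik (1971), Chapter 2].

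> (F) If $\mathscr L(\sum_{k\le n}X_k/a_n-b_n)\to_wN(0,\sigma^2)$ for some constants $b_n$ and $\sigma>0$, then $a_n/n^{1/2}$ is slowly varying, $E|X|<\infty$, and the convergence also holds with $b_n=nEX/a_n$.

**THEOREM 3.** *Suppose that $\mu_n\to_w\mu$ in probability, where the random probability measure $\mu$ is nondegenerate with positive probability. Then $a_n/n^{1/2}$ is slowly varying, $E|X|<\infty$, and for some constant $\sigma>0$,*

$$\mathscr L\Big(\sum_{k=1}^n(X_k-EX)/a_n\Big)\to_wN(0,\sigma^2)\tag{5}$$

*and*

$$\hat{\mathscr L}\Big(\sum_{j=1}^n(\hat X_{nj}-\overline X_n)/a_n\Big)\to_wN(0,\sigma^2)\quad\text{in probability.}\tag{6}$$

**PROOF.** *Step 1: there are no large observations.* Let $\varphi_n(t)=n^{-1}\sum_ke^{itX_k/a_n}$, and let $g$ be the modulus of the characteristic function of $\mu$. Then $|\varphi_n|^n\to g$ uniformly on compact sets, in probability. Each $\varphi_n$ is symmetric in $X_1,\dots,X_n$. Passing to an a.s. convergent subsequence and applying the Hewitt–Savage zero-one law at rational $t$, we see that the continuous function $g$ is a.s. nonrandom.

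Choose $\tau>0$ with $g>e^{-1}$ on $[0,\tau]$. With probability tending to $1$, we have for all $t\in[0,\tau]$

$$\frac1n\sum_{k,l=1}^n\Big(1-\cos\frac{t(X_k-X_l)}{a_n}\Big)=n\big(1-|\varphi_n(t)|^2\big)\le-\log|\varphi_n(t)|^{2n}\le2.\tag{7}$$

Fix $\varepsilon>0$, and let $B_n$ count the $k\le n$ with $|X_k|>\varepsilon a_n$. Since $a_n\to\infty$, with probability tending to $1$ at least $n/2$ indices $l\le n$ satisfy $|X_l|\le\varepsilon a_n/2$. Average (7) over $t\in[0,\tau]$. Each such pair $(k,l)$ contributes at least $\delta/n$, where

$$\delta=\inf_{u\ge\varepsilon\tau/2}\big(1-u^{-1}\sin u\big)>0.$$

Therefore $P\{B_n\le4/\delta\}\to1$. If $EB_n\ge\eta>0$ along a subsequence, then $B_n$ stochastically dominates a binomial $(n,\eta/n)$ variable there. The Poisson limit of the latter exceeds $4/\delta$ with positive probability, which is a contradiction. Thus

$$nP\{|X|>\varepsilon a_n\}\to0\quad\text{for all }\varepsilon>0.\tag{8}$$

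*Step 2: the bootstrap limit.* By (8), $\max_{k\le n}|X_k|/a_n\to0$ in probability. So Lemma 2 applies to $x_{nk}=X_k/a_n$ along a.s. convergent subsequences. Taking moduli at $t=\tau$ gives

$$V_n:=\sum_{k=1}^n(X_k-\overline X_n)^2/a_n^2\to\sigma^2:=-2\tau^{-2}\log g(\tau)\quad\text{in probability.}\tag{9}$$

The lemma, now for arbitrary $t$, gives (6) and $g(t)=e^{-\sigma^2t^2/2}$. Nondegeneracy forces $\sigma>0$.

*Step 3: the original sums.* By (8) there are $\varepsilon_n\downarrow0$ such that $nP\{|X|>\varepsilon_na_n\}\to0$. Put

$$Y_{nk}=X_kI(|X_k|\le\varepsilon_na_n)/a_n,\qquad Z_{nk}=Y_{nk}-EY_{nk},\qquad s_n^2=nEZ_{n1}^2.$$

With probability tending to $1$, $Y_{nk}=X_k/a_n$ for all $k\le n$, and then

$$V_n=\sum_kZ_{nk}^2-n^{-1}\Big(\sum_kZ_{nk}\Big)^2.$$

The subtracted term has expectation at most $\varepsilon_n^2$, so (9) gives $\sum_kZ_{nk}^2\to\sigma^2$ in probability. This sum has mean $s_n^2$ and variance at most $4\varepsilon_n^2s_n^2$. By Chebyshev's inequality, $|s_n^2-\sigma^2|\le\varepsilon_n^{1/2}s_n+o(1)$, whence $s_n^2\to\sigma^2$.

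Since $|Z_{nk}|\le2\varepsilon_n$, Lindeberg's theorem shows that $\sum_kZ_{nk}$ converges in law to $N(0,\sigma^2)$. The same is then true of $\sum_kX_k/a_n-nEY_{n1}$, and (F) gives (5) and the remaining assertions. □

**REMARK 4.** Steps 1 and 2 in the proof of Theorem 1 use less than convergence. They give $EX^2<\infty$ and $a_n=O(n^{1/2})$ whenever the sequence $\{\mu_n(\omega)\}$ is a.s. tight and, with positive probability, has no point mass among its weak limit points.

## REFERENCES

ARCONES, M. A. and GINÉ, E. (1989). The bootstrap of the mean with arbitrary bootstrap sample size. *Ann. Inst. H. Poincaré Probab. Statist.* **25** 457–481. [Additions and correction (1991) **27** 583–595.]

ATHREYA, K. B. (1986). Bootstrap of the mean in the infinite variance case, II. Technical Report 86-21, Dept. Statistics, Iowa State Univ.

BICKEL, P. J. and FREEDMAN, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* **9** 1196–1217.

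CHOW, Y. S. and ROBBINS, H. (1961). On sums of independent random variables with infinite moments and "fair" games. *Proc. Nat. Acad. Sci. U.S.A.* **47** 330–335.

CSÖRGŐ, S. and MASON, D. M. (1989). Bootstrapping empirical functions. *Ann. Statist.* **17** 1447–1471.

CSÖRGŐ, S. and ROSALSKY, A. (2003). A survey of limit laws for bootstrapped sums. *Int. J. Math. Math. Sci.* **2003** 2835–2861.

EFRON, B. (1979). Bootstrap methods: Another look at the jackknife. *Ann. Statist.* **7** 1–26.

FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed. Wiley, New York.

GINÉ, E. and ZINN, J. (1989). Necessary conditions for the bootstrap of the mean. *Ann. Statist.* **17** 684–691.

GINÉ, E. and ZINN, J. (1990). Bootstrapping general empirical measures. *Ann. Probab.* **18** 851–869.

HALL, P. (1990). Asymptotic properties of the bootstrap for heavy-tailed distributions. *Ann. Probab.* **18** 1342–1360.

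IBRAGIMOV, I. A. and LINNIK, YU. V. (1971). *Independent and Stationary Sequences of Random Variables.* Wolters-Noordhoff, Groningen.

MASON, D. M. and SHAO, Q.-M. (2001). Bootstrapping the Student $t$-statistic. *Ann. Probab.* **29** 1435–1450.

SINGH, K. (1981). On the asymptotic accuracy of Efron's bootstrap. *Ann. Statist.* **9** 1187–1195.
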